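\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\real}{\mathbb{R}}
\newcommand{\MEB}{\operatorname{MEB}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Superlinear lower bounds for rendezvous by consensus\\ on the minimal enclosing ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study the time complexity of the move-toward-MBC law of Notarstefano and Bullo. Under this law, $n$ agents on a unit disk graph move with Euclidean speed at most $u$ toward their estimates of the center of the minimal enclosing ball, and preserve every link until the estimates are exact. The centralized rendezvous time is $O(n/u)$. We show that the law does not match this order in the worst case. For a small absolute constant $c_0$, we construct non-generic initial conditions that require $\Omega(n^{3/2})$ rounds in the plane if $u\le c_0/\log n$, and in three dimensions if $u\le c_0$. For fixed $u\le c_0$ and dimension at least $n$, we raise the bound to $\Omega(n^2)$. Moreover, we prove that for fixed $u$ the law needs $O(D^3)$ rounds, where $D$ is the diameter of the initial graph, whatever the dimension and the number of agents.
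\end{abstract}

\section{Introduction}

A natural way to coordinate a robotic network is to compute a goal by a consensus algorithm and to let each agent head for its current estimate in the meantime. Computation and motion then affect each other. The agents must stay connected while the computation lasts, and their motion changes the graph on which it runs. In this paper we measure the cost of this coupling for minimum time rendezvous.

Notarstefano and Bullo \cite{NB06} proposed two laws of this kind for agents with speed bound $u$. One is based on the minimal enclosing orthotope, and they show that its time complexity has the centralized worst-case order $n/u$. The other, the move-toward-MBC law, is based on the \emph{FloodMEB} algorithm for the minimal enclosing ball. For it they show asymptotic optimality as $u\to0$ with $n$ fixed, and they leave its time complexity open. Their simulations suggest that \emph{FloodMEB} takes linear time, which would give the order $n/u$ again. Linear time is also conjectured, with Monte Carlo support, for the more general algorithm in \cite{NB11}.

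The connectivity constraint in these laws comes from the circumcenter algorithm of Ando and coworkers \cite{Ando}; see also \cite{MBCF}. That memoryless algorithm takes $\Theta(n^2)$ rounds in the plane \cite{Degener}. In \cite{Castenow} its running time is shown to be quadratic in the Euclidean diameter in every dimension, and the lower bound is extended to memoryless disoriented agents that stay in the convex hull of their neighbors. These lower bounds do not apply to the move-toward-MBC law, whose agents have memory and aim at a distant point. We know of no earlier lower bound for this law beyond the centralized one, and of no upper bound polynomial in both $n$ and the dimension.

Our main result, Theorem~\ref{thm:lower}, is that the constant factor guarantee of \cite{NB06} cannot be extended from orthotopes to balls. On the unit disk graph, with every link preserved until exact consensus, the law can need
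\begin{itemize}
\item $\Omega(n^{3/2})$ rounds in $\real^2$, if $u\le c_0/\log n$;
\item $\Omega(n^{3/2})$ rounds in $\real^3$, if $u\le c_0$;
\item $\Omega(n^2)$ rounds in $\real^n$, if $u\le c_0$ is fixed.
\end{itemize}
At the largest of these speeds, the ratio to the centralized time is at least of order $\sqrt n/\log n$, $\sqrt n$ and $n$, respectively. The examples use exact arithmetic and exact symmetries. In the other direction, Theorem~\ref{thm:upper} gives $O(n^3)$ rounds for fixed $u$ in every dimension. It also shows that $n^2$ cannot be improved by examples in which, as in ours, the estimates are accurate after $n$ rounds.

Three ingredients have precedents. The short steps of a regular polygon are the basis of the lower bound in \cite{Degener}. Our way of delaying consensus places the optimum at the crossing of two piecewise linear curves held by distant parties, as in lower bounds for streaming linear programming \cite{CC,AKZ}. Lemma~\ref{lem:gap} adapts the core-set recursion of \cite{BC}.

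Section~\ref{sec:prelim} describes the law, and Section~\ref{sec:upper} contains the upper bounds. In Section~\ref{sec:slow} we build a network on which consensus is slow as long as one end stays far from the center. In Section~\ref{sec:lower} we use the connectivity constraint to hold that end back. Section~\ref{sec:concl} lists what remains open.

\section{Preliminary developments}\label{sec:prelim}

\subsection{Notation}

We write $|\cdot|$ for the Euclidean norm, $B(c,r)$ for a closed ball, and $\MEB(S)$ for the minimal enclosing ball of a finite set $S$. Agent $i$ has position $p_i(t)\in\real^d$ and initial position $q_i=p_i(0)$. The communication range is the unit of length, and $\NN_i(t)=\{j:|p_j(t)-p_i(t)|\le1\}$. The initial graph is always assumed connected, and $D\ge1$ is its diameter. We let $B(o,R)=\MEB(\{q_1,\dots,q_n\})$, so that $R\le D<n$. The centralized minimum time is $\lceil R/u\rceil$. Implied constants are absolute.

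\subsection{The move-toward-MBC law}

Agent $i$ stores $q_i$ and a set $P_i(t)$, with $P_i(0)=\{q_i\}$. Let $B(c_i(t),r_i(t))=\MEB(P_i(t))$. Round $t$ leads from time $t$ to time $t+1$ in two steps.
\begin{enumerate}
\item (\emph{FloodMEB}) The agent collects $S_i(t)=\bigcup_{j\in\NN_i(t)}(P_j(t)\cup\{q_j\})$. It lets $P_i(t+1)$ be a smallest subset of $S_i(t)$ with the same minimal enclosing ball. Ties are broken arbitrarily.
\item (Motion) The agent advances along the segment to its \emph{target} $c_i(t+1)$ as far as possible, subject to a step length of at most $u$ and to
\begin{equation}\label{eq:con}
p_i(t+1)\in B\Big(\frac{p_i(t)+p_j(t)}2,\frac12\Big)\qquad\text{for all } j\in\NN_i(t)\setminus\{i\}.
\end{equation}
\end{enumerate}
This is the law of \cite{NB06}, with the connectivity rule of \cite{Ando,MBCF} adopted there. (We read the maximum in the control formula of \cite{NB06} as a minimum, as the input bound requires.) Under \eqref{eq:con} no edge is lost. All positions and targets lie in the convex hull of the $q_i$.

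Let $e$ be the unit vector from $p_i$ toward its target, and let $w=p_j-p_i$. A step of length $h$ satisfies \eqref{eq:con} for the neighbor $j$ if and only if $|2he-w|\le1$, that is,
\begin{equation}\label{eq:step}
h\le\tfrac12\Big(\ip ew+\sqrt{1-|w|^2+\ip ew^2}\Big).
\end{equation}
If $p_i$ and $p_j$ are both at distance $\rho$ from the target of $i$, then $\ip ew=|w|^2/(2\rho)$, and hence
\begin{equation}\label{eq:level}
h\le\frac1{2\rho}+\frac12\sqrt{1-|w|^2}.
\end{equation}

\subsection{Consensus time and rendezvous time}

Let $T_c$ be the first time at which all agents hold the ball $B(o,R)$. From then on the law drops \eqref{eq:con}. Let $T$ be the time from which all positions coincide. If the graph is complete at time $t$, every agent receives every $q_j$, and so $T_c\le t+1$. Therefore
\begin{equation}\label{eq:TTc}
T_c-1\le T\le T_c+\lceil R/u\rceil .
\end{equation}
It thus suffices to estimate $T_c$. In doing so we may, and do, assume that \eqref{eq:con} is never dropped.

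\section{Upper bounds in arbitrary dimension}\label{sec:upper}

In this section we show that the motion forces consensus in polynomial time.

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $d$, $n$, $u>0$ and all connected initial conditions, the following statements hold:
\begin{enumerate}
\item $T=O(D^3+D^2/u)$;
\item if $|c_i(t)-o|\le1/16$ for all $i$ and all $t\ge t_0$, then $T\le t_0+O(1+R^2+R/u)$;
\item $T=O(D^4+R/u)$.
\end{enumerate}
\end{theorem}

We first need a lemma on the estimates. A \emph{chain} is a sequence of agents $i_t$, indexed by consecutive times, with $i_t\in\NN_{i_{t+1}}(t)$. Starting at any time, any agent is joined to any other by a chain of $D$ steps. Put $g_k=R^2-\min_i r_i(kD)^2$.

\begin{lemma}[Approximate consensus]\label{lem:gap}
Along a chain the radius is nondecreasing. If the chain has at most $D$ steps and the radius grows from $r$ to $r'$, then the center travels a total length of at most $\sqrt{D(r'^2-r^2)}$. Moreover, $|c_i(t)-o|^2\le R^2-r_i(t)^2$, and $g_k\le4R^2D/k$ for $k\ge1$.
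\end{lemma}

\begin{proof}
Suppose that $\MEB(P)=B(c,r)$ and $P\subset B(c',r')$. The center $c$ is a convex combination of points of $P$ at distance $r$ from it. Averaging their squared distances to $c'$ gives $r'^2\ge r^2+|c-c'|^2$. With the Cauchy--Schwarz inequality, this proves all claims but the last.

Fix $i$, and let $B(c',r')$ be its ball at time $(k+1)D$. Some $j$ has $|q_j-c'|\ge R$. The ball $B(c,r)$ of $j$ at time $kD$ contains $q_j$. Hence $R-r\le|c-c'|\le\sqrt{D(r'^2-r^2)}$. With $g=R^2-r^2\le2R(R-r)$, we obtain $R^2-r'^2\le g-g^2/(4R^2D)$. The right side is increasing in $g\in[0,R^2]$, so $g_{k+1}\le g_k-g_k^2/(4R^2D)$. Thus $1/g_k$ grows by at least $1/(4R^2D)$ with each $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Consider a move from $p$ to $p'$ with target $c$. Either $p'=c$, or the step has length $u$, or the agent is stopped on the boundary of a ball $B(\mu,1/2)$ in \eqref{eq:con}. In the last case $\ip{c-p'}{p'-\mu}\ge0$, and so for every point $z$,
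\begin{equation}\label{eq:blocked}
|\mu-z|^2=|p'-z|^2+\tfrac14+2\ip{z-p'}{p'-\mu}\ge|p'-z|^2+\tfrac14-|z-c|.
\end{equation}

(i) Let $v=\min\{u,1/(16D)\}$ and $f_i(t)=|p_i(t)-c_i(t)|$. All distances are at most $2D$, so \eqref{eq:blocked} with $z=c$ gives $|p'-c|\le|\mu-c|-v$. Hence either $f_i(t+1)=0$, or some $j\in\NN_i(t)$ satisfies
\[
f_i(t+1)\le f_j(t)+|c_i(t+1)-c_j(t)|-v .
\]
Put $M_k=\max_if_i(kD)$ and $\sigma_k=\sqrt{D(g_k-g_{k+2})}$. During $[kD,(k+1)D]$ all squared radii lie between $R^2-g_k$ and $R^2-g_{k+2}$. So the center travels at most $\sigma_k$ along any chain in this interval. Following the last display backward in time, we get
\[
M_{k+1}\le\max\{M_k-Dv,0\}+\sigma_k .
\]
At time $(k+1)D$ all agents are within $M_{k+1}+\sigma_k$ of $c_1(kD)$.

Suppose that $T_c>2KD+1$. For $k<2K$ the graph at time $(k+1)D$ is not complete, so $M_{k+1}+\sigma_k>1/2$. If $M_k<Dv$, this forces $\sigma_k>1/4>Dv$. In every case, therefore, $M_{k+1}\le M_k-Dv+2\sigma_k$. Summing over $K\le k<2K$ gives
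\[
KDv\le2R+2\sqrt{2KDg_K}\le8RD .
\]
Thus $K\le8R/v$ and $T_c=O(D+RD/v)$. The statement follows from \eqref{eq:TTc}.

(ii) Let $M(t)=\max_i|p_i(t)-o|\le R$, and consider a move at a time $t\ge t_0$ with $|p'-o|>1/2$. If the step has length $u$, then $\ip e{o-p'}\ge|p'-o|-1/8\ge\frac34|p'-o|$, and so $|p-o|\ge|p'-o|+3u/4$. Otherwise \eqref{eq:blocked} with $z=o$ gives $|p'-o|^2\le M(t)^2-3/16$. Hence
\[
M(t+1)\le\max\{1/2,\ M(t)-3u/4,\ M(t)-3/(32R)\},
\]
and the graph is complete after $O(1+R^2+R/u)$ further rounds.

(iii) By Lemma~\ref{lem:gap}, the hypothesis of (ii) holds with $t_0=1024D^4$.
\end{proof}

\section{Slow consensus on the minimal enclosing ball}\label{sec:slow}

Here is an informal description of the networks behind all our lower bounds.
\begin{quote}
A line of relays joins two tiny clusters. The points of each cluster have levels $0,\dots,N$, and only level $N$ determines the final ball. A cluster reveals level $k$ only after it has received level $k-1$ from the other cluster. Near the left cluster sits a group of agents, the brake, whose purpose is to keep that cluster far from the center.
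\end{quote}

Formally, let $u\le c_0$, where $c_0$ is a sufficiently small absolute constant. Let $N$ be large and $R=0.45N+1+u$. We call the first coordinate axis the \emph{axis}, and identify its points with their abscissae. One agent starts at each of the \emph{sites} $0.45k$, $|k|\le N$, and at each of the two \emph{end sites} $\pm(R-u)$.

Let $\delta>0$ be small, $\varepsilon=\delta^3$ and $0<\theta<\delta^4$. The \emph{clusters} $A=\{a_k^\pm\}$ and $A'=\{b_k^\pm\}$ consist of pairs of points in the first coordinate plane, symmetric about the axis, one pair for each \emph{level} $k=0,\dots,N$. They are defined by the following identities in the point $x$ of the axis:
\begin{align}
|a_k^\pm-x|^2&=x^2+R^2+2x\sqrt{R^2-4\delta^2}-\varepsilon\sum_{l=k+1}^N(x+\theta^l),\label{eq:a}\\
|b_k^\pm-x|^2&=x^2+R^2-2x\sqrt{R^2-\delta^2}+\varepsilon\sum_{l=k+1}^N(x-\theta^l).\label{eq:b}
\end{align}
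One agent starts at each cluster point. From now on, $o(1)$ denotes a quantity that tends to zero with $\delta$, for fixed $N$ and $u$, uniformly in time and in the brake. We fix $\delta$ small enough before choosing the brake. Comparing coefficients shows that the cluster points exist, with abscissae $-R+o(1)$ and $R+o(1)$, and with ordinates $\pm(2+o(1))\delta$ and $\pm(1+o(1))\delta$, respectively.

Two functions from the same one of the families \eqref{eq:a}, \eqref{eq:b} agree at a point which is, up to sign, an average of at most $N$ distinct powers of $\theta$. Two functions from different families agree at a point which is a polynomial in $\theta$ with coefficients $o(1)$. By excluding finitely many values of $\theta$, we make sure that no point is of both kinds.

A \emph{brake} is a nonempty set of agents starting at abscissa $x_0=0.45(-N+3.5)$, with distances from the axis in $[0.52,0.58]$. We call the distance from the axis the \emph{offset}, and the unit vector from the axis to the agent its \emph{direction}. Initially a brake agent is adjacent to exactly four sites, namely $x_0\pm0.225$ and $x_0\pm0.675$, all at distance less than $0.9$.

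The network has diameter $D=N+4$. Its minimal enclosing ball is $B(0,R)$, and only the points of level $N$ lie on the boundary. A \emph{station} is a site or a cluster.

\begin{lemma}[Form of the logic variables]\label{lem:form}
For every brake, every tie-breaking rule and all $t\ge1$, the following statements hold:
\begin{enumerate}
\item the agents of each cluster occupy a single point of the axis;
\item $P_i(t)$ consists of a left part and a right part, taken from the leftmost and the rightmost station that meet $S_i(t-1)$. The left part is a site or a pair $a_k^\pm$. The right part is a site or a pair $b_l^\pm$, except that only one of $b_l^\pm$ is kept when the left part is a pair;
\item $c_i(t)$ lies on the axis, within $o(1)$ of the midpoint of these two stations. The ball, and the sites or levels of the two parts, depend only on which sites and which levels of each cluster occur in $S_i(t-1)$.
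\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $t$. Let $S$ be $S_i(t-1)$ without the brake points; it meets at least two stations. An agent is adjacent to all agents of a cluster or to none, by construction at time $0$ and by (i) later. Hence $S$ meets $A$ in complete pairs, and it contains an unpaired point of $A'$ only if it meets $A$.

Let $x$ be the point of the axis that minimizes the largest distance to $S$. It is within $o(1)$ of the midpoint of the two extreme stations. The farthest points belong to these two stations, and both contribute. A cluster contributes only one level. If both clusters are present, this follows from the choice of $\theta$. If only one is present, then $x$ lies on its side of the origin with $|x|\ge u/2-o(1)>\theta$, and the lowest level present is strictly farthest.

The farthest points are therefore two sites, or a pair and a site, or a pair $a_k^\pm$ with one or both of $b_l^\pm$. In each case their convex hull contains $x$, so $x$ is the center of $\MEB(S)$. In the last case $x=o(1)$. At this abscissa the triangle $a_k^+a_k^-b_l^+$ covers the ordinates from $-\delta/2$ to $3\delta/2$, and the triangle $a_k^+b_l^+b_l^-$ those from $\delta/2$ to $3\delta/2$, up to factors $1+o(1)$. So a smallest defining subset consists of $a_k^\pm$ and one of $b_l^\pm$.

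Next, all brake points in $S_i(t-1)$ are interior to $\MEB(S)$. For $t=1$, this ball is $B(x_0,0.675)$ for a brake agent and $B(q_i,0.9)$ for each of the four sites. For $t>1$, a brake point arrives together with the set stored by its owner, whose two parts enclose the interval $[x_0-0.675,x_0+0.675]$. Since $\MEB(S)$ is centered on the axis, it contains this interval and hence $B(x_0,0.675)$. This proves (ii) and (iii).

In round $0$, the agents of a cluster see only each other and the end site. Their common target is at distance $u/2+o(1)$, and they all reach it. Afterwards they have the same neighbors, targets and constraints. This proves (i).
\end{proof}

By the lemma, all agents outside the brake stay on the axis from time $1$ on; we call them \emph{axis agents}. A brake agent keeps its direction, and its offset never increases. The evolution of abscissae and offsets is independent of tie-breaking, and it depends on the directions only through their inner products. In particular, every symmetry of the brake that fixes the axis pointwise is preserved.

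The extreme stations are flooded along the initial edges. At time $t$, the right part of every agent thus has abscissa at least $\min\{-R+0.9(t-1),\,0.45N\}$. This gives the first of two facts used below.
\begin{itemize}
\item[(F1)] In a round $t$ with $30\le t<D$, every target lies at least $t/5$ to the right of $-R+4+ut$, and hence of the brake.
\item[(F2)] For $t\ge D$ all estimates $c_i(t)$ are $o(1)$. By convexity, agent $i$ then stays within $o(1)$ of the segment from $p_i(D)$ to the origin.
\end{itemize}

Let $T_b$ be the first time at which some brake agent has abscissa greater than $-R/2$.

\begin{lemma}[Delayed consensus]\label{lem:delay}
For every brake, $T_c\ge\min\{T_b,N^2/20\}$.
\end{lemma}

\begin{proof}
Suppose that $T_c<T_b$. For $1\le k\le N$, let $t_k\le T_c$ be the first positive time at which some $P_i$ contains a point of level at least $k$. At time $1$ only level $0$ occurs, so $t_k\ge2$.

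Let $k\ge2$, and suppose that the point in question belongs to $A$; the other case is the same with the sides exchanged. The point was received as an initial position. Hence $i$ is adjacent to the agents of $A$, and $A\subset S_i(t_k-1)$. This set also meets $A'$, since otherwise level $0$ would be selected.

We claim that it contains a point of $A'$ of level at least $k-1$. At $x=-\theta^k$, the function \eqref{eq:a} of level $N$ is at least $x^2+R^2-2R\theta^k$. Every function \eqref{eq:b} of level at most $k-2$ is at most $x^2+R^2+2R\theta^k-\varepsilon\theta^{k-1}$, which is smaller because $4R\theta<\varepsilon$. If the claim failed, the center would therefore lie to the left of $-\theta^k$. There, level $k-1$ of $A$ is strictly farther than all higher levels, a contradiction.

This point of $A'$ was stored by an agent adjacent to the agents of $A'$ at some time not earlier than $t_{k-1}$, and was then handed on from neighbor to neighbor. The agents of $A'$ always have abscissa at least $-1$, because their targets do. The agents of $A$ are four hops from the brake, so their abscissa is at most $-R/2+4$. The position of the agent holding the point changes by at most $1+u$ per round. Hence $t_k-t_{k-1}\ge R/5$, and $T_c\ge(N-1)R/5\ge N^2/20$.
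\end{proof}

\begin{remark}
If $u\le1/N$, then $T_b=\Omega(N^2)$ for any brake. So \emph{FloodMEB} can need $\Omega(n^2)$ rounds in the plane, in contrast with the linear behavior observed in \cite{NB06}. This alone does not show that the law is slow, because for such $u$ the centralized time is also at least quadratic. Faster agents could simply meet and finish the computation in one round. The brakes of the next section prevent this.
\end{remark}

\section{Lower bounds for the move-toward-MBC law}\label{sec:lower}

\begin{theorem}[Lower bounds]\label{thm:lower}
There is an absolute constant $c_0>0$ such that the following statements hold for the law of Section~\ref{sec:prelim}, with any tie-breaking rule and for all sufficiently large $n$:
\begin{enumerate}
\item if $d\ge3$ and $u\le c_0$, some connected initial condition has $T=\Omega(n^{3/2})$. Also, for every large $D$, some initial condition with diameter $D$ and $O(D^2)$ agents has $T=\Omega(D^2)$;
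\item if $d=2$ and $u\le c_0/\log n$, some connected initial condition has $T=\Omega(n^{3/2})$;
\item if $u\le c_0$, $n\ge n_0(u)$ and $d\ge n$, some connected initial condition has $T=\Omega(n^2)$.
\end{enumerate}
\end{theorem}

For the bounds in terms of $n$ we take $N=\lfloor n/10\rfloor$. Spare agents start at the site $0$ and copy the agent there. By \eqref{eq:TTc} and Lemma~\ref{lem:delay}, it suffices to bound $T_b$ from below, and we may assume that $T_b$ is finite.

Before the proof we check that the brake keeps its width until the targets settle. A \emph{ring} is a set of $M\ge N$ brake agents with initial offset $0.52$ that form a regular polygon around the axis. By symmetry it remains a regular polygon. Consecutive chord lengths differ by less than $4/M$. So, while the offset exceeds $0.51$, each ring agent has a neighbor in the ring at a distance in $(1-4/M,1]$, and \eqref{eq:level} gives
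\begin{equation}\label{eq:ring}
h\le1/(2\rho)+\sqrt{2/M}.
\end{equation}

\begin{lemma}[Initial phase]\label{lem:init}
Suppose that $u\le c_0/\log N$, or that $u\le c_0$ and the brake contains a ring. Then each brake agent loses at most $0.001$ of its offset by time $D$, and its distance from the origin at time $D$ lies in $[0.99R,R]$.
\end{lemma}

\begin{proof}
The second claim follows from the speed bound and (F1). If $h_t$ is the step length in round $t$, then by (F1) the loss of offset is at most
\[
30u+5\sum_{30\le t<D}h_t/t .
\]
This is $O(u\log N)$, which settles the first case.

In the second case, consider the times $t\le D$ up to the first one, if any, at which the offset of the ring is at most $0.51$. By \eqref{eq:ring} and (F1), a ring agent has traveled $O(1+\log t+t/\sqrt N)=O(\sqrt t)$ by time $t$. Any other brake agent stays within distance $2$ of the ring. Its offset is monotone, and so is its abscissa from time $30$ on, so it too has traveled $O(\sqrt t)$. The distance traveled is also at most $ut$, hence it is $O(u^{1/2}t^{3/4})$. Summation by parts bounds the loss by $O(\sqrt u)$. For small $c_0$ this is at most $0.001$. In particular, the offset of the ring does not reach $0.51$.
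\end{proof}

\subsection{A brake in three dimensions}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Let the brake be a ring. At time $D$ its offset is at least $0.519$. By (F2), the offset exceeds $0.51$ while the agents travel a further distance $R/100$. By \eqref{eq:ring},
\[
T_b\ge\frac{R/100}{1/R+\sqrt{2/M}} .
\]
The choice $M=N$ gives $\Omega(N^{3/2})$, and the choice $M=N^2$ gives $\Omega(N^2)=\Omega(D^2)$.
\end{proof}

\subsection{A brake in the plane}

In the plane we replace the ring by many symmetric pairs, which come into communication range one after another.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
The brake consists of the pairs $(x_0,\pm y_k)$, $0\le k\le R/500$, with $y_k\in[0.55,0.58]$ to be chosen.

\emph{Step 1: the brake is unconstrained until time $D$.} Let $x_j(t)$ be the abscissa of agent $j$. Define its reference abscissa $\bar x_j=\min\{x_j(0),x_0+1.125\}$ and its \emph{lag} $\ell_j(t)=\bar x_j+ut-x_j(t)$. Let $j^*$ be the agent starting at $-0.45N$. We claim that for $t\le D$ the lag is at most $65u$ for $j^*$, at most $60u$ for the other axis agents, and at most $61u$ for brake agents. For $t\le30$ all lags are at most $60u$, by the speed bound.

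Assume the claim up to time $t$. An agent with negative lag lies to the right of $x_0+1.125+ut$. It is thus not adjacent to the brake, and it does not obstruct a move to the right by an axis agent with nonnegative lag. Its own next lag is less than $2u$.

Now take two agents with nonnegative lags. By Lemma~\ref{lem:init}, their distance is within $0.02$ of the distance they would have with their reference abscissae and initial offsets. The latter is at most $0.9$ or at least $1.1$, except between $j^*$ and the agents that start to its left. By \eqref{eq:step}, an edge of length at most $1-2u$ allows a step $u$ in any direction.

For $t\ge30$, it follows from (F1) that every agent with nonnegative lag, except possibly $j^*$, takes a full step. This leaves the lag of an axis agent unchanged. It increases the lag of a brake agent by at most $5u/t^2$, and these increments sum to less than $u$. Finally, $j^*$ can be obstructed only by one of the exceptional agents $j$ lying more than $1-2u$ behind it. In that case $\ell_{j^*}(t)\le\ell_j(t)+4u\le64u$, and so $\ell_{j^*}(t+1)\le65u$. The claim follows.

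Consequently, in the rounds $t<D$ the brake agents take full steps, keep the same four axis neighbors, and never constrain them. They all have the same sequence of targets, and this sequence does not depend on the $y_k$.

\emph{Step 2: choice of the offsets.} By Step 1, the position at time $D$ of an upper brake agent is a fixed continuous function of its initial offset $y$. Consider the ray from the origin through this position, and let $\Lambda(y)$ be the distance from the origin at which the ray has offset $1/2$. Lemma~\ref{lem:init} gives $\Lambda(0.55)\ge0.9R$ and $\Lambda(0.58)\le0.87R$. We can therefore choose $y_k$ so that $\Lambda(y_k)=\Lambda_k:=0.87R+10k$.

\emph{Step 3: the delays add up.} By (F2), when pair $k$ is at distance $\rho$ from the origin, its two agents are $\rho/\Lambda_k+o(1)$ apart. For $\rho\in[\Lambda_k-3,\Lambda_k-1]$ this separation lies in $[1-4/\Lambda_k,1]$, so \eqref{eq:level} limits the step to $2/\sqrt R$. The pair thus spends at least $\sqrt R/2$ rounds in this interval, all before $T_b$. The upper brake agents are mutually adjacent, so two different pairs are never in their intervals at the same time. Hence $T_b\ge R^{3/2}/1000$.
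\end{proof}

\subsection{A quadratic brake in high dimension}

In the planar brake each pair of agents causes a single delay. We now reuse the same agents many times.
\begin{quote}
Consider a path whose edges have length exactly $1$ and whose agents are successively a little closer to the target. No agent can move before its predecessor has moved, so the last one is frozen for as many rounds as the path has edges. We split a complete bipartite graph into paths, and make $\Omega(n)$ of them, each with $\Omega(n)$ edges, become taut one after another. Before each event, a slow pair of anchors arranges the agents in the required order.
\end{quote}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(iii)]
Let $\beta>0$ be a sufficiently small absolute constant. Until the last line of the proof, implied constants do not depend on $\beta$. Let $N$ be large in terms of $\beta$ and $u$, and put
\[
m=\lfloor\beta^3N\rfloor,\qquad\gamma=\beta^2/m,\qquad\nu=3/\sqrt R .
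\]
Then $1/N\le\beta\gamma$, $\sqrt\gamma\ge200\nu$ and $u\ge50\nu$.

\emph{Step 1: the brake.} The brake consists of a ring with $M=N$ and of $6m$ \emph{main agents} with offset $0.58$. These are $U_k$ for $1\le k\le m$, $L_j$ for $1\le j\le3m$, and the \emph{anchors} $Z_s^\pm$ for $1\le s\le m$. Their directions are orthogonal to the plane of the ring, and we specify them by their Gram matrix $G$. With orthonormal vectors $f_0,\dots,f_m$, define the auxiliary vectors
\begin{align*}
\xi(U_k)&=\phantom{-}\sqrt{1-\beta}\,f_0\ \oplus\ \beta\,(1,\ k/m,\ k/m,\ 0,\ 0),\\
\xi(L_j)&=-\sqrt{1-\beta}\,f_0\ \oplus\ \beta\,(-j/m,\ 1,\ 0,\ j/m,\ 1),\\
\xi(Z_s^\pm)&=\pm\sqrt{1-\beta}\,f_s\ \oplus\ \beta\,(0,\ 0,\ 1,\ 1,\ (\tfrac12-2s)/m).
\end{align*}
Call the pairs $(U_k,L_j)$ and $(Z_s^+,Z_s^-)$ \emph{critical}. A symmetric matrix $G$ with unit diagonal is \emph{admissible} if its off-diagonal entries are the inner products of the $\xi$'s, up to errors of at most $2\gamma$ on the pairs $(U_k,L_j)$ and at most $9\beta^2$ on the anchor pairs, with no error elsewhere.

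The difference between an admissible $G$ and the Gram matrix of the $\xi$'s has diagonal entries at least $\beta-20\beta^2$. Its absolute off-diagonal row sums are at most $9\beta^2$. So $G$ is positive semidefinite, and the brake can be realized in dimension $6m+3\le n$. Every admissible $G$ satisfies
\begin{equation}\label{eq:anchor}
G(Z_s^\pm,U_k)=\gamma k,\qquad G(Z_s^\pm,L_j)=\gamma(j-2s+\tfrac12).
\end{equation}
It is also invariant under the exchange of $Z_s^+$ and $Z_s^-$, so these two agents always have equal abscissae and offsets.

Suppose that all main agents have the same abscissa and the same offset in $[0.579,0.58]$. Then critical pairs are more than $1.1$ apart, and other pairs of main agents are at most $0.83$ apart. So no main agent constrains another. Each ring or axis agent is placed in the same way relative to all of them. By induction and Lemma~\ref{lem:init}, up to time $D$ all main agents share their abscissa, offset and target, and these do not depend on the admissible matrix $G$.

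\emph{Step 2: motion along rays.} Let $\Lambda\in[0.85R,0.87R]$ be the distance from the origin at which the rays through the main agents at time $D$ have offset $1/2$. It does not depend on $G$. For a brake agent put $\hat p_i=p_i(D)/|p_i(D)|$ and $\rho_i(t)=|p_i(t)|$. For an axis agent, let $\hat p_i$ be the negative unit vector of the axis, and let $\rho_i(t)$ be minus the abscissa. Set $\tau_{ij}=\Lambda^2|\hat p_i-\hat p_j|^2$. By (F2), for $t\ge D$,
\begin{equation}\label{eq:dist}
|p_i-p_j|^2=(\rho_i-\rho_j)^2+\rho_i\rho_j\tau_{ij}/\Lambda^2+o(1).
\end{equation}
For two main agents, $\tau_{ij}=(1-G_{ij})/2$. At distance $\Lambda$ the rays of the ring have offset between $0.447$ and $0.45$. Hence $\tau_{ij}\le0.81$ for all noncritical pairs, and $\tau_{ij}\in[0.449,0.453]$ for a ring agent and a main agent.

The angle $\varphi$ between $\hat p_i$ and $\hat p_j$ satisfies $\cos\varphi=1-\tau_{ij}/(2\Lambda^2)$. In \eqref{eq:step} we have $\ip ew=\rho_i-\rho_j\cos\varphi+o(1)$ and $|w|^2-\ip ew^2=\rho_j^2\sin^2\varphi+o(1)$. So, for $D\le t<T_b$, an agent within distance $O(1)$ of the brake obeys
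\begin{equation}\label{eq:rule}
\rho_i(t+1)=\max\Big\{\rho_i-u,\ \max_{j\in\NN_i\setminus\{i\}}\tfrac12(\rho_i+\rho_j-\kappa_{ij})\Big\}+O(1/N).
\end{equation}
Here the right side is evaluated at time $t$, and $\kappa_{ij}=\max\{0,1-\tau_{ij}\rho_j^2/\Lambda^2\}^{1/2}$.

The \emph{threshold} of a critical pair is $\Lambda/\sqrt{\tau_{ij}}$. By \eqref{eq:dist}, the pair is not adjacent while both $\rho_i$ and $\rho_j$ exceed its threshold by $1$ or more.

Let the \emph{class} of $(U_k,L_j)$ be $\lceil(j-k)/2\rceil$. For $1\le s\le m$, the pairs of class $s$ are the $2m$ edges of the path
\[
\Pi_s:\quad L_{2s},\ U_1,\ L_{2s+1},\ U_2,\ \dots,\ U_m,\ L_{2s+m}.
\]
To begin with, for every class $s$, give its pairs the threshold
\[
\Lambda_s=\Lambda/\sqrt{1-\beta/2+\gamma s},
\]
and give $(Z_s^+,Z_s^-)$ the threshold $\Lambda_s+10$. Since $\ip{\xi(U_k)}{\xi(L_j)}=-(1-\beta)-\gamma(j-k)$, the errors on these pairs are at most $\gamma$. The errors on the anchor pairs are at most $8\beta^2+O(1/N)$. So this matrix is admissible. Note that $\Lambda_s=\Lambda(1+O(\beta))<0.9R$ and $\Lambda_s-\Lambda_{s+1}\ge100$.

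We now treat the stages $s=1,\dots,m$ in order. In stage $s$ we may raise the thresholds of class $s$ by at most $9$. This changes their entries in $G$ by $O(1/N)\le\gamma$, so $G$ remains admissible.

\emph{Step 3: the anchors order the path.} We first observe that, before $T_b$, no axis agent is more than $3$ to the left of the whole brake. The gap is less than $2.7$ up to time $30$. Afterwards all targets are to the right of the brake. Whenever the gap exceeds $2$, the axis agents within $u$ of the leftmost one are unobstructed. The least abscissa then grows by $u$, and the gap does not grow.

Fix a stage $s$, and let $\rho_Z(t)$ be the distance of $Z_s^\pm$ from the origin. Consider the times at which $\rho_Z\in[\Lambda_s+3,\Lambda_s+9]$. The separation of the two anchors lies in $[1-8/\Lambda,1]$, so by \eqref{eq:level} their steps are at most $\nu$. Every other brake agent has been adjacent to both since time $0$, and so has $\rho_i\in[\Lambda_s+2,\Lambda_s+10]$. In particular, pairs of class at least $s$ and later anchor pairs are not adjacent.

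For each brake agent $i$ other than $Z_s^\pm$, define its \emph{lead}
\[
\lambda_i=\sqrt{1-\tau_{iZ}\Lambda_s^2/\Lambda^2}\in[0.7,0.75],
\]
where $Z$ stands for either anchor. Then $\kappa_{iZ}=\lambda_i+O(1/N)$. For an axis agent put $\lambda_i=0.7$, so that $\kappa_{iZ}\ge\lambda_i$. We claim that every edge $ij$ not incident to $Z_s^\pm$ satisfies
\begin{equation}\label{eq:slack}
\kappa_{ij}\ge|\lambda_i-\lambda_j|+100\nu .
\end{equation}
For a noncritical pair, $\kappa_{ij}\ge0.4$ and $|\lambda_i-\lambda_j|\le0.05$. For a pair of class $s'<s$, or the anchor pair of a stage $s'<s$, put $\omega=(s-s')\gamma\in[\gamma,2\beta^2]$. The threshold is at least $\Lambda_{s'}$, so
\[
\kappa_{ij}^2\ge1-(\Lambda_s+10)^2/\Lambda_{s'}^2\ge\omega-O(1/N)\ge\omega/2 .
\]
The two agents of an anchor pair have equal leads. For a pair of class $s'$, the entries \eqref{eq:anchor} differ by at most $2.5\omega$. The derivative of the lead with respect to this entry is $1/\sqrt8+O(\beta)$, so $|\lambda_i-\lambda_j|\le\omega$. Since $\sqrt{\omega/2}-\omega\ge\sqrt\gamma/2\ge100\nu$, the claim \eqref{eq:slack} follows.

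Let $z=\rho_Z$ at the first time under consideration, and let $z(t+1)=(z(t)+\rho_Z(t))/2$. By induction, $0\le z-\rho_Z\le2\nu$, so $z$ decreases by at most $\nu$ per round. For the agents other than $Z_s^\pm$, put
\[
\eta_i=\rho_i-z+\lambda_i,\qquad E=\max\{0,\max_i\eta_i\}.
\]
At first $E\le5$, by the observation above. An agent with $\eta_i\le-1$ still has $\eta_i<0$ after the round. All other agents obey \eqref{eq:rule}, and there are three kinds of terms.
\begin{itemize}
\item The term of an anchor $Z_s^\pm$ gives a new value of at most $\eta_i/2+O(1/N)$. For a brake agent this term is always present, and equals $\eta_i/2+O(1/N)$.
\item The term of another neighbor $j$ gives at most $(\eta_i+\eta_j)/2-48\nu$, by \eqref{eq:slack}.
\item The term $\rho_i-u$ gives at most $\eta_i-48\nu$.
\end{itemize}
Hence
\[
E(t+1)\le\max\{E(t)/2+O(1/N),\ E(t)-48\nu\},
\]
and brake agents also satisfy $\eta_i(t+1)\ge\eta_i(t)/2-O(1/N)$. After $5/(48\nu)+O(\log N)$ rounds, all brake agents other than $Z_s^\pm$ have $|\eta_i|=O(1/N)$. In these rounds $\rho_Z$ drops by less than $1$.

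Let $I$ be the set of times with $\rho_Z\in[\Lambda_s+3,\Lambda_s+7]$. We have shown that
\begin{equation}\label{eq:stair}
\rho_i(t)=z(t)-\lambda_i+O(1/N)\qquad(t\in I,\ i\in\Pi_s).
\end{equation}
Along $\Pi_s$ the entries \eqref{eq:anchor} increase in steps of $\gamma/2$, so the leads increase in steps of $(1/\sqrt{32}+O(\beta))\gamma$. Therefore, at all times in $I$, the distance $\rho_i$ decreases along $\Pi_s$ in steps between $\gamma/10$ and $\gamma$.

\emph{Step 4: the path becomes taut.} If $|I|>m$, we change nothing in this stage. Suppose that $|I|\le m$. During $I$ the value $z$ drops by at least $3$. By \eqref{eq:stair}, there are consecutive times $t^*-1,t^*\in I$ between which every agent of $\Pi_s$ gets closer to the origin by at least $2/m$.

For an edge $ij$ of $\Pi_s$, let $\tau^*_{ij}(t)$ be the value of $\tau_{ij}$ that would place $i$ and $j$ at distance exactly $1$, given their abscissae and offsets at time $t$. By \eqref{eq:dist},
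\[
\tau^*_{ij}(t)=\Lambda^2\,\frac{1-(\rho_i(t)-\rho_j(t))^2}{\rho_i(t)\rho_j(t)}+o(1).
\]
Put $Q=\Lambda^2/(\rho_i(t^*-1)\rho_j(t^*-1))$. The distances are nonincreasing, so $\tau^*_{ij}(t)\le Q+o(1)$ for $D\le t<t^*$. On the other hand,
\[
\tau^*_{ij}(t^*)\ge(1-\gamma^2)\Big(1+\frac2{mR}\Big)Q-o(1).
\]
Since $\gamma^2=\beta^4/m^2$ and $2/(mR)\ge\beta^3/m^2$, we get $\tau^*_{ij}(t^*)>\tau^*_{ij}(t)$ for $D\le t<t^*$.

Now replace $\tau_{ij}$ by $\tau^*_{ij}(t^*)$ on all edges of $\Pi_s$. The new thresholds lie in $[\Lambda_s,\Lambda_s+9]$, as required in Step 2. The distance of a pair is increasing in $\tau_{ij}$. Hence these pairs are nonadjacent before $t^*$ under both the old and the new matrix, and all abscissae and offsets are unchanged up to and including time $t^*$. At time $t^*$, every edge of $\Pi_s$ now has length exactly $1$.

Let $j$ precede $i$ on $\Pi_s$. Then $\rho_j^2-\rho_i^2\ge\rho_i\gamma/5>2$. As long as neither agent has moved, the vector $w=p_j-p_i$ satisfies
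\[
|w|=1,\qquad\ip ew=\frac{\rho_i^2+1-\rho_j^2}{2\rho_i}+o(1)<0 .
\]
So \eqref{eq:step} forces $i$ to stay where it is. By induction, the $k$th agent of $\Pi_s$ does not move in the $k-1$ rounds starting at $t^*$. The last agent is frozen for $2m$ rounds, and all brake agents are within distance $2$ of it.

\emph{Step 5: conclusion.} In both cases of Step 4, there are at least $m$ times before $T_b$ at which all brake agents satisfy $|\rho_i-\Lambda_s|\le10$. These sets of times are disjoint for different $s$. A change made in a later stage affects only later times. The final matrix therefore gives $T_b\ge m^2=\Omega(n^2)$.
\end{proof}

\begin{remark}[Sharpness]
By (F2), in all our examples every estimate stays within $1/16$ of the true center from time $n$ on. For initial conditions with this property, Theorem~\ref{thm:upper}(ii) gives $T=O(n^2+n/u)$. For fixed $u\le c_0$ and $d\ge n$, the worst-case time over this class is therefore of order exactly $n^2$.
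\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that, on the disk graph and for a fixed small speed bound, the worst-case time of the move-toward-MBC law is superlinear in every dimension $d\ge3$. Over all dimensions it lies between orders $n^2$ and $n^3$. In the plane, the law misses the centralized order $n/u$ when $u$ is a small multiple of $1/\log n$.

Three questions remain open: the exact exponent, the planar case with fixed speed, and the behavior on generic initial conditions. Our brakes rely on the preservation of all links until exact consensus. It would be interesting to know whether preserving a sparse subgraph, or releasing the constraint at approximate consensus, restores the order $n/u$.

\end{document}
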